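\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{claim}{Claim}
\newtheorem{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\CI}{\mathcal I}
\newcommand{\CM}{\mathcal M}
\newcommand{\CN}{\mathcal N}
\newcommand{\CL}{\mathcal L}
\newcommand{\CH}{\mathcal H}
\newcommand{\CB}{\mathcal B}
\newcommand{\CO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{Matroidal Approximations of Independence Systems\\ Can Require Non-Algebraic Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milgrom (2017) approximates an independence system by a matroid contained in it. Using direct sums of uniform matroids, de Vries and Vohra (2019) showed that this can beat the greedy algorithm. We determine how much can be lost if the inner matroid must be linear, or merely algebraic, over some field. For every fixed $\eps>0$ there are systems on $n$ elements, defined by $O(n)$ forbidden sets of bounded size, that have an inner matroid with guarantee $1-\eps$ and a polynomial-time independence test, while no algebraic inner matroid guarantees more than $O(1/n)$. When the system is itself a matroid of rank $R\ge2$, the worst case of the best algebraic guarantee is exactly $2/R$. Taking the best of $P$ algebraic inner matroids, $n\le P\le 2^n$, may still guarantee only $O(\sqrt{(\log P)/n})$, which is tight up to a factor $O(\sqrt{\log n})$.
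\end{abstract}

\section{Introduction}

Let $E=\{1,\dots,n\}$. An \emph{independence system} on $E$ is a nonempty family $\CI\subseteq 2^E$ that is closed under taking subsets. Its members are the independent sets, and its \emph{rank} is the largest size of a member. The maximal independent subsets of $F\subseteq E$ are the \emph{bases} of $F$. The systems to be approximated are always \emph{normal}, meaning that all singletons are independent. For weights $v\in\mathbb R^E_+$ write $v(S)=\sum_{i\in S}v_i$. The goal is to approximate $V^*(\CI,v)=\max_{S\in\CI}v(S)$. The worst-case ratio of the greedy algorithm is the \emph{rank quotient} $q(\CI)$, the least ratio between the sizes of two bases of the same nonempty set \cite{Jen,KH}.

Milgrom \cite{Mil} fixes an \emph{inner matroid} $\CM\subseteq\CI$ before the weights are known and runs the greedy algorithm on $\CM$ instead. If $r_\CM$ is the rank function of $\CM$, the worst-case ratio of this heuristic is
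\[
\rho(\CI,\CM)=\min_{v\in\mathbb R_+^E\setminus\{0\}}\frac{V^*(\CM,v)}{V^*(\CI,v)}
=\min_{S\in\CI\setminus\{\emptyset\}}\frac{r_\CM(S)}{|S|}.
\]
Its maximum over all inner matroids is the \emph{substitutability index} $\rho^M(\CI)$. Milgrom also allows $S$ to be confined to an acceptable family $\CO\subseteq\CI$. We work in the zero knowledge case $\CO=\CI$ and omit $\CO$ from the notation.

De Vries and Vohra \cite{dVV} found knapsack systems with $\rho^M>q$, namely $1/2$ against $2/5$ and $2/3$ against $3/7$. To find a best inner matroid in general, they give an integer program with one variable for every subset of $E$. The matroids in their two examples, however, are direct sums of uniform matroids. This suggests searching only within a familiar class, such as partition, laminar, graphic or transversal matroids, or gammoids. All of these are linear, and every linear matroid is algebraic. So let
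\[
\rho^A(\CI)=\max\{\rho(\CI,\CN):\ \CN\subseteq\CI\text{ is a matroid that is algebraic over some field}\}.
\]
The uniform matroid of rank one shows that $\rho^A(\CI)\ge 1/n$. We prove that this trivial bound cannot be improved by more than a constant factor, even when $\rho^M(\CI)$ is close or equal to $1$.

\begin{itemize}
\item For every $\eps>0$ there is a $k$ such that, if $k^2n$ random $k$-sets are forbidden, then with high probability $\rho^M\ge1-\eps$ and $\rho^A\le 2k^3/n$. The good inner matroid has a polynomial-time independence test (Theorem~\ref{thm:main}).
\item A system of rank $R\ge 2$ with $\rho^M=1$ has $\rho^A\ge 2/R$, and equality occurs on $O(R)$ elements (Theorem~\ref{thm:exact}). It follows that an inner matroid can beat greedy by a factor $\Omega(n)$ on a system where no algebraic inner matroid beats it at all (Corollary~\ref{cor:greedy}).
\item There are systems with $\rho^M=1$ on which a lottery over algebraic inner matroids, or the best of polynomially many, guarantees only $O(\sqrt{(\log n)/n})$. Both devices can always achieve $1/(2\sqrt n)$ (Theorems~\ref{thm:many} and~\ref{thm:converse}).
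\end{itemize}

The next section collects what we need about linear and algebraic matroids. A comparison with earlier work is left to the final section. Logarithms are to base $2$.

\section{Linear and Algebraic Matroids}

A matroid is identified with its family of independent sets, and inner matroids may have loops. We use the local form of the rank axioms. A function $r:2^E\to\mathbb Z$ is the rank function of a matroid if and only if, for all $X\subseteq E$ and $i,j\in E$,
\begin{align}
&r(\emptyset)=0,\tag{R1}\label{R1}\\
&r(X)\le r(X+i)\le r(X)+1,\tag{R2}\label{R2}\\
&r(X+i)=r(X+j)=r(X)\ \text{ implies }\ r(X+i+j)=r(X).\tag{R3}\label{R3}
\end{align}
Here $X+i$ stands for $X\cup\{i\}$. This and the other standard facts below can be found in \cite{Oxl}.

\begin{deff}
A matroid on $E$ is \emph{linear} if its independent sets are the linearly independent sets of columns of a matrix over some field. It is \emph{algebraic} over a field $\mathbb F$ if there are elements $(x_i)_{i\in E}$ of an extension field such that $S$ is independent exactly when $(x_i)_{i\in S}$ is algebraically independent over $\mathbb F$.
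\end{deff}

We rely on two published theorems. The first extends the zero-pattern bound of R\'onyai, Babai and Ganapathy \cite{RBG} to all fields at once. We need it only for coefficients in $\{0,\pm1\}$.

\begin{thm}[Nelson {\cite[Theorem 2.1]{Nel}}]\label{thm:nelson}
Let $f_1,\dots,f_N$ be polynomials in $w$ variables, of degree at most $k$ and with coefficients in $\{0,\pm1\}$. Call a set a \emph{pattern} if it equals $\{i:f_i(u)\neq0\}$ for some field $\mathbb F$ and some $u\in\mathbb F^w$. If a positive integer $\Pi$ satisfies
\[
\Pi>\binom{Nk+w}{w}\bigl(\log(3\Pi)+Nk\log(eN)\bigr),
\]
then there are at most $\Pi$ patterns.
\end{thm}

Algebraic matroids in characteristic zero are linear \cite{Ing}. In positive characteristic they need not be, but they carry a \emph{Lindstr\"om valuation}.

\begin{thm}[Bollen, Draisma and Pendavingh \cite{BDP}]\label{thm:bdp}
Let $\CN$ be algebraic over a field of positive characteristic, and let $\CB$ be its set of bases. There is a function $\nu:\CB\to\mathbb Z$ with the following properties, where $\CB_\alpha$ denotes the set of bases maximizing $\alpha(B)-\nu(B)$.
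\begin{enumerate}
\item[(a)] For every $\alpha\in\mathbb Z^E$, the set $\CB_\alpha$ is the set of bases of a linear matroid.
\item[(b)] For every $\alpha\in\mathbb R^E$, a basis $B$ lies in $\CB_\alpha$ if and only if $\alpha_i-\alpha_j\ge\nu(B)-\nu(B')$ for every basis $B'$ obtained from $B$ by removing an element $i$ and adding an element $j$.
\end{enumerate}
\end{thm}

Part (b) holds for every matroid valuation in the sense of Dress and Wenzel \cite{DW}; compare \cite[Lemma 18]{BDP}. We use the theorem only through the following consequence.

\begin{lem}\label{lem:transfer}
Let $Z$ be a union of $t\ge1$ independent sets of an algebraic matroid $\CN$. Then there is a linear matroid $\CL\subseteq\CN$ with $|F|\le t\,r_\CL(F)$ for all $F\subseteq Z$.
\end{lem}

\begin{proof}
In characteristic zero take $\CL=\CN$. Otherwise let $\nu$ be as in Theorem~\ref{thm:bdp}. Extend the $t$ sets to bases and let $x$ be the average of the incidence vectors of these bases. Then $x_i\ge1/t$ for $i\in Z$. Among all ways to write $x$ as a convex combination $\sum_B\lambda_B\mathbf 1_B$ of bases, choose one that minimizes $\sum_B\lambda_B\nu(B)$.

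By linear programming duality there are $\alpha\in\mathbb R^E$ and $\gamma\in\mathbb R$ such that $\alpha(B)-\nu(B)\le\gamma$ for all bases $B$, with equality when $\lambda_B>0$. Hence every basis with $\lambda_B>0$ lies in $\CB_\alpha$. The inequalities in (b) have integer right-hand sides, so they survive rounding down every coordinate of $\alpha$. These bases therefore lie in $\CB_{\lfloor\alpha\rfloor}$, which by (a) is the set of bases of a linear matroid $\CL\subseteq\CN$. For $F\subseteq Z$,
\[
|F|/t\le x(F)=\sum_B\lambda_B|B\cap F|\le r_\CL(F).\qedhere
\]
\end{proof}

\section{Inner Matroids of Random Systems}

Let $n\ge k\ge3$ and let $\CH=(T_1,\dots,T_m)$ be a list of $k$-subsets of $E$, possibly with repetitions. The sets that contain no $T_i$ form a normal independence system $\CI_\CH$. A matroid is an inner matroid of $\CI_\CH$ exactly when every $T_i$ is dependent in it. For $Y\subseteq E$ put
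\[
c(Y)=|\{i:T_i\subseteq Y\}|,\qquad \delta(Y)=|Y|-c(Y).
\]
Since $c$ is supermodular, $\delta$ is submodular.

\begin{deff}
The list $\CH$ is \emph{$(a,\theta,s)$-sparse} if, for every $Y\subseteq E$ with $|Y|\le s$, at most $\theta|Y|$ indices $i$ satisfy $|T_i\cap Y|\ge a$.
\end{deff}

Thus $(k,\theta,s)$-sparsity says that $\delta(Y)\ge(1-\theta)|Y|$ whenever $|Y|\le s$. This is enough to build a good inner matroid, even if $\delta(E)$ is very negative. The function $\delta$ is Hrushovski's predimension \cite{Hru}. The idea of truncating the rank, so that only a range with good expansion matters, is due to Balcan and Harvey \cite{BH}.

\begin{lem}\label{lem:matroid}
Let $\CH$ be $(k,\theta,s)$-sparse with $0<\theta<1$, and let $R$ be an integer with $1\le R\le\frac{1-\theta}{1+\theta}\,s$. Then
\[
r(X)=\min\bigl(\{R\}\cup\{\delta(Y):X\subseteq Y\subseteq E,\ |Y|\le s\}\bigr)
\]
is the rank function of a loopless inner matroid $\CM$ of $\CI_\CH$, and
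\begin{equation}\label{eq:rank}
r(X)\ge\min\{R,(1-\theta)|X|\}\qquad\text{for all }X\subseteq E.
\end{equation}
\end{lem}

\begin{proof}
Sparsity gives \eqref{eq:rank}. Together with $\delta(\emptyset)=0$ this yields \eqref{R1}. Clearly $r$ is monotone, so \eqref{R2} and \eqref{R3} hold when $r(X)=R$. Suppose that $r(X)=t<R$.

For \eqref{R2}, let $Y$ attain $r(X)$. Then $|Y|\le(R-1)/(1-\theta)$, so $|Y+i|\le R/(1-\theta)\le s$. Hence $r(X+i)\le\delta(Y+i)\le t+1$.

For \eqref{R3}, let $Y$ and $Y'$ attain $r(X+i)=t$ and $r(X+j)=t$. Each has at most $t/(1-\theta)$ elements. Their intersection contains $X$, so $|Y\cap Y'|\ge\delta(Y\cap Y')\ge t$. Therefore
\[
|Y\cup Y'|\le\frac{2t}{1-\theta}-t=\frac{1+\theta}{1-\theta}\,t\le s,
\]
and submodularity gives $r(X+i+j)\le\delta(Y\cup Y')\le 2t-\delta(Y\cap Y')\le t$.

So $r$ defines a matroid, which is loopless by \eqref{eq:rank}. If $k\le s$, then $r(T_i)\le\delta(T_i)<k$. If $k>s$, then $r(T_i)\le R<k$. In both cases every $T_i$ is dependent.
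\end{proof}

The definition of $r$ minimizes a submodular function under a cardinality constraint, so it does not immediately yield an algorithm. A second sparsity condition supplies one.

\begin{lem}\label{lem:oracle}
In Lemma~\ref{lem:matroid}, suppose that $\CH$ is also $(a,1,\theta n)$-sparse for a positive integer $a$ with $a\theta<1$ and $R/(1-a\theta)+a\le s$. Then independence in $\CM$ can be tested in time polynomial in $n$ and $m$.
\end{lem}

\begin{proof}
Sets with more than $R$ elements are dependent, so let $|X|\le R$. Call $Y$ \emph{closed} if every $T_i\not\subseteq Y$ has at least $a$ elements outside $Y$.

\begin{claim}
A closed set $Y\supseteq X$ with $|Y|\le s$ can be found in polynomial time.
\end{claim}

Start with $Y=X$. While some $T_i$ satisfies $0<|T_i\setminus Y|<a$, replace $Y$ by $Y\cup T_i$. Each step adds fewer than $a$ elements and increases $c(Y)$, so $|Y|\le R+a\,c(Y)$ throughout. We show by induction that $|Y|\le R/(1-a\theta)$. This holds initially. If it holds before a step, then $|Y|\le s$ after the step. Sparsity then gives $|Y|\le R+a\theta|Y|$, which is the required bound.

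\begin{claim}
Let $Y\supseteq X$ be any closed set with $|Y|\le s$. Then $X\in\CM$ if and only if the sets $T_i\setminus X$ with $T_i\subseteq Y$ have a system of distinct representatives.
\end{claim}

By Hall's theorem, such a system exists if and only if $c(A)\le|A\setminus X|$, that is, $\delta(A)\ge|X|$, for all $A$ with $X\subseteq A\subseteq Y$. If this condition fails, then $r(X)<|X|$.

Conversely, suppose $r(X)<|X|$. Since $|X|\le R$, some $A\supseteq X$ has $|A|\le s$ and $\delta(A)<|X|$. The set $W=A\setminus Y$ satisfies
\[
|W|\le|A|-|X|<c(A)\le\theta n.
\]
Every $T_i$ that lies in $A$ but not in $Y$ has at least $a$ elements in $W$. The second sparsity condition gives $c(A)-c(A\cap Y)\le|W|$. Hence $\delta(A\cap Y)\le\delta(A)<|X|$, and Hall's condition fails.

The test therefore consists of computing $Y$ and solving one bipartite matching problem.
\end{proof}

\begin{rem}
Under the hypotheses of Lemma~\ref{lem:oracle}, every restriction of $\CM$ to a set $X_0$ of at most $R$ elements is linear. Indeed, fix a closed $Y\supseteq X_0$ with $|Y|\le s$. By the second claim, $X\subseteq X_0$ is independent exactly when $Y\setminus X$ contains a transversal of $(T_i:T_i\subseteq Y)$. This describes a restriction of the dual of a transversal matroid.
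\end{rem}

For a positive integer $d$, let $\CH(n,k,d)$ be a list of $m=dn$ sets drawn independently and uniformly from the $k$-subsets of $E$. Its sparsity follows from a routine union bound.

\begin{lem}\label{lem:sparse}
Let $\theta,\sigma\in(0,1]$ and let $a\le k$ be an integer with $\theta(a-1)>1$. Suppose that
\begin{equation}\label{eq:sparse}
\frac{ed}{\theta}\binom ka\sigma^{a-1}\le\Bigl(\frac{\sigma}{4e}\Bigr)^{1/\theta}.
\end{equation}
Then $\CH(n,k,d)$ is $(a,\theta,\sigma n)$-sparse with probability at least $2/3$. The probability tends to $1$ as $n\to\infty$ with the other parameters fixed.
\end{lem}

\begin{proof}
Fix a set $Y$ of size $y=xn$, where $1\le y\le\sigma n$. A random $k$-set has at least $a$ elements in $Y$ with probability at most $\binom ka x^a$. Put $j=\lfloor\theta y\rfloor+1$. The probability that at least $j$ members of the list do so is at most
\[
\Bigl(\frac{em}{j}\binom kax^a\Bigr)^j\le b^j,\qquad\text{where}\quad
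b=\frac{ed}\theta\binom kax^{a-1}\le\Bigl(\frac\sigma{4e}\Bigr)^{1/\theta}\Bigl(\frac x\sigma\Bigr)^{a-1}\le1 .
\]
We have $b^j\le b^{\theta y}$, and there are at most $(e/x)^y$ choices of $Y$. So sparsity fails with probability at most
\[
\sum_{1\le y\le\sigma n}\Bigl(\frac14\Bigl(\frac y{\sigma n}\Bigr)^{\theta(a-1)-1}\Bigr)^y\le\sum_{y\ge1}4^{-y}=\frac13 .
\]
For fixed $y$ the summand tends to $0$ as $n\to\infty$. The last assertion follows by dominated convergence.
\end{proof}

We turn to the limitations of linear inner matroids. Which $k$-sets are independent in a linear matroid is determined by $kn$ field elements, whatever its rank. A constant multiple of $n$ random constraints turns out to force most $k$-sets to be dependent. The proof combines Theorem~\ref{thm:nelson} with the double sampling argument for $\eps$-nets of Haussler and Welzl \cite{HW}.

\begin{lem}\label{lem:net}
Let $0<\beta\le1$ and suppose that
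\begin{equation}\label{eq:net}
\beta d\ge5k\log(9d).
\end{equation}
With probability at least $1-2^{-n}$, the list $\CH=\CH(n,k,d)$ has the following property: every linear inner matroid of $\CI_\CH$ has fewer than $\beta\binom nk$ independent $k$-sets.
\end{lem}

\begin{proof}
Put $Q=(9d)^{kn}$.

\begin{claim}
For any $k$-sets $T_1,\dots,T_{2m}$, the set $\{i:T_i\in\CL\}$ takes at most $Q^2$ values as $\CL$ ranges over all linear matroids on $E$.
\end{claim}

Let the matrix $A$ represent $\CL$, and multiply it on the left by a matrix $G$ of new indeterminates with $k$ rows. If $k$ columns of $A$ are dependent, so are the corresponding columns of $GA$. If they are independent, some specialization of $G$ maps them to the unit vectors, so the corresponding minor of $GA$ is nonzero. Hence $\{i:T_i\in\CL\}$ is a pattern of $N=2dn$ maximal minors of a $k\times n$ matrix of variables.

We check the hypothesis of Theorem~\ref{thm:nelson} with $w=kn$ and $\Pi=Q^2$. First,
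\[
\binom{Nk+w}{w}\le\bigl(e(2d+1)\bigr)^{kn}\le Q .
\]
Second, with $z=dkn\ge9$,
\[
\log(3Q^2)+Nk\log(eN)\le(2+8z)+2z\log(2z)<4z^2\le Q .
\]
This proves the claim.

Call a linear matroid \emph{dense} if it has at least $\beta\binom nk$ independent $k$-sets. Let $p$ be the probability that $T_1,\dots,T_m$ are all dependent in some dense linear matroid. Draw $m$ further random sets $T_{m+1},\dots,T_{2m}$. Let $p'$ be the probability that, in some linear matroid, none of the first $m$ sets and at least $\beta m/2$ of the last $m$ sets are independent.

In a fixed dense matroid, the number of independent sets among the last $m$ is binomial with mean at least $\beta m\ge8$. By Chebyshev's inequality it is at least $\beta m/2$ with probability at least $1/2$. Conditioning on the first $m$ sets gives $p'\ge p/2$.

On the other hand, permuting the $2m$ sets uniformly at random does not change their joint distribution. Fix the sets and consider only the permutation. A given collection of $j$ indices lands entirely in the second half with probability at most $2^{-j}$. By the claim, $p'\le Q^2\,2^{-\beta m/2}$. Finally, \eqref{eq:net} says that $2^{\beta m/2}\ge Q^{5/2}$, so $p\le2Q^{-1/2}\le2^{-n}$.
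\end{proof}

The next theorem is the source of all our negative results. It says that every algebraic inner matroid has rank below $K$ outside an exceptional set.

\begin{thm}\label{thm:collapse}
Let $K\ge k$ be an integer and let $0<\eta\le1$. Suppose that \eqref{eq:net} holds with
\[
\beta=\eta^k\prod_{i=0}^{k-1}\Bigl(1-\frac iK\Bigr).
\]
With probability at least $1-2^{-n}$, the list $\CH=\CH(n,k,d)$ has the following property: for every algebraic inner matroid $\CN$ of $\CI_\CH$ there is a set $Z\subseteq E$ with
\[
|Z|<\eta n\qquad\text{and}\qquad r_\CN(E\setminus Z)\le K-1 .
\]
\end{thm}

\begin{proof}
Assume that $\CH$ has the property in Lemma~\ref{lem:net}. Take a maximal family of pairwise disjoint independent $K$-sets of $\CN$. Let $t$ be their number and $Z$ their union. By maximality, $r_\CN(E\setminus Z)\le K-1$.

Suppose that $|Z|=tK\ge\eta n$, and let $\CL\subseteq\CN$ be the linear matroid of Lemma~\ref{lem:transfer}. In $\CL$, any $i$ elements span at most $ti$ elements of $Z$. Choosing elements of $Z$ one at a time, each outside the span of its predecessors, we obtain at least
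\[
\prod_{i=0}^{k-1}(tK-ti)=|Z|^k\prod_{i=0}^{k-1}\Bigl(1-\frac iK\Bigr)\ge\beta n^k
\]
ordered independent $k$-tuples. So $\CL$ has at least $\beta n^k/k!\ge\beta\binom nk$ independent $k$-sets. Since $\CL\subseteq\CN\subseteq\CI_\CH$, this is a contradiction.
\end{proof}

\section{Advantages over Algebraic Matroids}

It remains to choose parameters for which the list is sparse and Theorem~\ref{thm:collapse} applies. Our first choice gives systems with a short description on which Milgrom's heuristic is both efficient and nearly exact.

\begin{thm}\label{thm:main}
For every $\eps\in(0,1/2]$ there is an integer $k$ such that, with probability tending to $1$ as $n\to\infty$, the system $\CI=\CI_\CH$ with $\CH=\CH(n,k,k^2)$ has both of the following properties.
\begin{enumerate}
\item[(a)] There is an inner matroid $\CM$ with $\rho(\CI,\CM)\ge1-\eps$. Given $\CH$, independence in $\CM$ can be tested in polynomial time.
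\item[(b)] $\rho^A(\CI)\le2k^3/n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $h$ be a sufficiently large integer, depending only on $\eps$, and put
\[
k=h^4,\quad d=h^8,\quad \theta=h^{-3},\quad \sigma=1-\eps/2,\quad s=\sigma n,\quad R=\lceil(1-\eps)n\rceil .
\]

We apply Lemma~\ref{lem:sparse} twice. With $(k,h^{-3},1-\eps/2)$ in the roles of $(a,\theta,\sigma)$, condition \eqref{eq:sparse} reads
\[
eh^{11}\sigma^{h^4-1}\le(\sigma/4e)^{h^3},
\]
which holds for large $h$ because $\sigma<1$ is fixed. With $(h^2,1,h^{-3})$ in these roles, the left side of \eqref{eq:sparse} is at most
\[
eh^8(eh^2)^{h^2}h^{-3(h^2-1)}=eh^{11}(e/h)^{h^2},
\]
and the right side is $h^{-3}/(4e)$, so the condition again holds for large $h$. Hence, with probability tending to $1$, the list is both $(k,\theta,s)$-sparse and $(h^2,1,\theta n)$-sparse.

For large $h$ we also have $\theta\le\eps$ and
\[
1-\eps<\sigma\min\Bigl\{\frac{1-\theta}{1+\theta},\ 1-\frac1h\Bigr\}.
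\]
So for large $n$, Lemma~\ref{lem:matroid} applies, and so does Lemma~\ref{lem:oracle} with $a=h^2$. By \eqref{eq:rank} the resulting matroid satisfies $r_\CM(X)\ge(1-\eps)|X|$ for every $X\subseteq E$. This proves (a).

For (b), apply Theorem~\ref{thm:collapse} with $K=k^2$ and $\eta=1-1/k$. Then $\beta\ge(1-1/k)^{2k}\ge1/16$, and \eqref{eq:net} holds for $d=k^2$ and large $k$. Thus every algebraic inner matroid $\CN$ has a set of more than $n/k$ elements and rank less than $k^2$. This set contains some $S\in\CM\subseteq\CI$ with $|S|\ge n/(2k)$. Therefore $\rho(\CI,\CN)\le r_\CN(S)/|S|\le2k^3/n$.
\end{proof}

In terms of the rank, the worst case can be determined exactly.

\begin{thm}\label{thm:exact}
Every independence system $\CI$ of rank $R\ge2$ satisfies
\[
\rho^A(\CI)\ge\min\{\rho^M(\CI),\,2/R\}.
\]
There is an integer $C$ such that, for every $R\ge2$, some loopless matroid $\CM$ of rank $R$ on $CR$ elements has $\rho^A(\CM)=2/R$, although $\rho^M(\CM)=1$.
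\end{thm}

\begin{proof}
Truncate a best inner matroid of $\CI$ to rank at most two. The result is linear, as are all matroids of rank at most two. It gives each $S\in\CI$ rank at least $\min\{\rho^M(\CI)|S|,2\}$, and $|S|\le R$. This proves the inequality.

For the example take $k=K=3$, $\eta=1/2$ and $d=10^4$. Then $\beta=1/36$ and \eqref{eq:net} holds. With $a=3$ and $\theta=3/5$, condition \eqref{eq:sparse} reads $\frac53ed\,\sigma^2\le(\sigma/4e)^{5/3}$. Fix $\sigma\in(0,1]$ small enough to satisfy it, and put $C=\lceil5/\sigma\rceil$ and $n=CR$. Since $1/3+2^{-n}<1$, some list is $(3,3/5,\sigma n)$-sparse and has the property in Theorem~\ref{thm:collapse}.

As $R\le\sigma n/4$, Lemma~\ref{lem:matroid} provides a loopless matroid $\CM\subseteq\CI_\CH$. By \eqref{eq:rank} it has rank $R$, and every set of at least $5R/2$ elements contains a basis. Let $\CN\subseteq\CM$ be algebraic. Then $\CN$ is also an inner matroid of $\CI_\CH$, so some set of more than $n/2\ge5R/2$ elements has rank at most $2$ in $\CN$. This set contains a basis $B$ of $\CM$, and $r_\CN(B)/|B|\le2/R$.
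\end{proof}

\begin{rem}
The badly approximated set in this proof is a basis. So the bound $2/R$ persists under the knowledge assumption proposed in \cite{dVV}, in which $\CO$ is the family of all bases.
\end{rem}

\begin{rem}
The system $\CI_\CH$ of this proof has $\rho^M\ge1/C$ by \eqref{eq:rank}, and $\rho^A\le2C/n$. Forbidden triples thus suffice for a gap of order $n$. Forbidden pairs give no gap. In a loopless inner matroid the two elements of a forbidden pair are parallel, so every component of the graph of forbidden pairs has rank one. The partition matroid on the components is therefore optimal.
\end{rem}

The examples with $\rho^M>q$ in \cite{dVV} arise by declaring one circuit of a matroid independent. The same device, combined with Theorem~\ref{thm:exact}, shows that the advantage over greedy can have the largest possible order and yet be unavailable to every algebraic matroid.

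\begin{cor}\label{cor:greedy}
For all integers $j\ge3$ and $R\ge4$ there is an independence system $\CI$ on $CR+j$ elements with
\[
\rho^A(\CI)\le\frac2R\le q(\CI)=\frac{j}{R+j-1}\qquad\text{and}\qquad\rho^M(\CI)\ge1-\frac1j .
\]
\end{cor}

\begin{proof}
Let $\CM$ be the matroid of Theorem~\ref{thm:exact}. Let $\CM'$ be its direct sum with the uniform matroid of rank $j-1$ on a new $j$-set $J$, and put $\CI=\CM'\cup\{J\}$. The only member of $\CI$ that is dependent in $\CM'$ is $J$, so $\rho(\CI,\CM')=1-1/j$.

A set $F$ can have bases of different sizes only if $F\supsetneq J$. Its bases are then $J$ and its bases in $\CM'$. The latter have a common size between $j$ and $R+j-1$, and the upper value occurs for the whole ground set. Hence $q(\CI)=j/(R+j-1)$. This is at least $2/R$ for $j\ge3$ and $R\ge4$.

Finally, an algebraic inner matroid of $\CI$ restricts to an algebraic inner matroid of $\CM$, so $\rho^A(\CI)\le\rho^A(\CM)=2/R$.
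\end{proof}

\section{Several Inner Matroids}

The classical knapsack heuristic, with which de Vries and Vohra compare their examples, returns the better of two solutions. One might similarly hope to replace one complicated inner matroid by several simple ones.

\begin{deff}
A \emph{portfolio} for $\CI$ is a list $\CN_1,\dots,\CN_P$ of inner matroids. Its \emph{guarantee} is the infimum of $\max_iV^*(\CN_i,v)/V^*(\CI,v)$ over all nonzero $v\ge0$. A \emph{lottery} is a probability distribution on inner matroids, chosen without knowledge of $v$. Its guarantee is defined in the same way, with the expectation in place of the maximum.
\end{deff}

To defeat portfolios and lotteries we make the exceptional set of Theorem~\ref{thm:collapse} small, and let $k$ grow with $n$.

\begin{thm}\label{thm:many}
For all sufficiently large $n$ and every integer $P\ge n$ there is a loopless matroid $\CM$ on $n$ elements with the following property. Every portfolio of $P$ algebraic inner matroids of $\CM$, and every lottery over algebraic inner matroids of $\CM$, has guarantee at most $200\sqrt{(\log P)/n}$. In particular, taking $P=n$ bounds all such lotteries by $200\sqrt{(\log n)/n}$.
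\end{thm}

\begin{proof}
Put $\ell=\log P$ and $\eta=\sqrt{\ell/n}$. The statement is trivial if $\eta>1$, so assume $n^{-1/2}\le\eta\le1$. All estimates below are uniform in this range. Set
\[
k=K=\lceil\log n\rceil,\qquad d=\lceil(4/\eta)^k\rceil,\qquad\theta=1/2,\qquad\sigma=\eta/16 .
\]

In Theorem~\ref{thm:collapse} we have $\beta=\eta^kk!/k^k\ge(\eta/e)^k$, so $\beta d\ge(4/e)^k$. Since $1/\eta\le2^{k/2}$, we also have $5k\log(9d)=O(k^3)$. Thus \eqref{eq:net} holds for large $n$. With $a=k$, condition \eqref{eq:sparse} is equivalent to $32e^3d\sigma^k\le\sigma^3$. It holds for large $n$ because
\[
d\sigma^k\le2\cdot4^{-k}\le2n^{-2}\qquad\text{and}\qquad\sigma^3\ge16^{-3}n^{-3/2}.
\]
So some list is $(k,1/2,\sigma n)$-sparse and has the property in Theorem~\ref{thm:collapse}. Let $\CM$ be the matroid of Lemma~\ref{lem:matroid} with $R=\lfloor\eta n/48\rfloor$. For large $n$ we have $R\ge\eta n/50$.

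Let $X$ be a uniformly random $R$-subset of $E$ and let $v=\mathbf 1_X$. By \eqref{eq:rank}, every outcome satisfies
\[
V^*(\CM,v)\ge R/2\ge\eta n/100 .
\]
For an algebraic matroid $\CN\subseteq\CM$, let $Z_\CN$ be the set given by Theorem~\ref{thm:collapse}. Since $k-1\le\log n\le\ell$,
\[
V^*(\CN,v)=r_\CN(X)\le\ell+|X\cap Z_\CN| .
\]

Consider a portfolio. With $u=\lceil\ell\rceil$ we have $\eta R\le\ell/48\le u/48$, and therefore
\[
\Pr\bigl[\,|X\cap Z_\CN|\ge u\,\bigr]\le\binom Ru\eta^u\le(e/48)^u<2^{-\ell}=1/P .
\]
Hence for some $X$, all $P$ members of the portfolio have value at most $2\ell$.

For a lottery, note that $|X\cap Z_\CN|$ has mean at most $\eta R\le\ell$ for each $\CN$. Hence for some $X$, the expected value of the lottery is at most $2\ell$.

In both cases the guarantee is at most $2\ell/(\eta n/100)=200\eta$.
\end{proof}

In particular, a constant guarantee can require $2^{\Omega(n)}$ algebraic inner matroids on a system where one unrestricted inner matroid is exact. A standard partitioning argument shows that Theorem~\ref{thm:many} is nearly tight.

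\begin{thm}\label{thm:converse}
Let $\CI$ be a normal independence system on $n$ elements and let $1\le t\le n$ be an integer. Some portfolio of at most $n^t$ linear inner matroids has guarantee at least $\frac12\sqrt{t/n}$. Some lottery over linear inner matroids has guarantee at least $1/(2\sqrt n)$.
\end{thm}

\begin{proof}
Remove disjoint independent sets $A_1,\dots,A_p$, each of more than $\sqrt{nt}$ elements, for as long as possible. Then $p\le\sqrt{n/t}$, and independent subsets of the remainder $E'$ have at most $\sqrt{nt}$ elements.

Let the portfolio consist of the matroids $2^A$, where $A$ is one of the $A_i$ or a nonempty independent subset of $E'$ of size at most $t$. It has at most $p+|E'|^t\le n^t$ members. Let $b$ be its best value for the weights $v$, and let $S$ be an optimal set. Then $v(S\cap A_i)\le b$ for each $i$. The $t$ heaviest elements of $S\cap E'$, or all of them if there are fewer, carry at least a fraction $\sqrt{t/n}$ of its weight. So $v(S)\le pb+b\sqrt{n/t}\le2b\sqrt{n/t}$.

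For the lottery take $t=1$. Choose each $2^{A_i}$ with probability $1/(2\sqrt n)$. With the remaining probability, which is at least $1/2$, choose the uniform matroid of rank one. The expected value is at least
\[
\frac1{2\sqrt n}\sum_iv(A_i)+\frac12\cdot\frac{v(S\cap E')}{\sqrt n}\ge\frac{v(S)}{2\sqrt n}.\qedhere
\]
\end{proof}

For $n\le P\le2^n$, the choice $t=\lfloor\log P/\log n\rfloor$ matches Theorem~\ref{thm:many} up to a factor $O(\sqrt{\log n})$.

\section{Discussion}

The integer program of \cite{dVV} ranges over all matroid rank functions. Our results show that this generality is needed in the worst case. A search over matrices, of any size and over any fields, can miss the optimum by a factor of order $n$. The cause is not that the good matroid is hard to describe or to use. In Theorem~\ref{thm:main} it is specified by the input list, and the greedy algorithm runs on it with $n$ bipartite matching computations. Nor can the obstruction be seen on a small set of elements: by the remark after Lemma~\ref{lem:oracle}, every restriction of that matroid to at most $(1-\eps)n$ elements is linear.

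The closest earlier work concerns inner \emph{partition} matroids of a given matroid, called reductions by B\'erczi, Schwarcz and Yamaguchi \cite{BSY}. Abdolazimi, Karlin, Klein and Oveis Gharan \cite{AKKO} and Leichter, Moseley and Pruhs \cite{LMP} showed that reductions of binary projective geometries lose an unbounded factor. For lotteries, \cite{AKKO} proves the bound $O(R^{-1/4})$ in rank $R$, which was sharpened by Dughmi, Kalayci and Patel \cite{DKP}. These examples are themselves linear, so they have $\rho^A=1$.

For arbitrary linear inner matroids, the best bound we can extract from earlier work is $O(n^{-1/3}\log n)$. It follows by comparing the large family of mutually distant rank functions of Balcan and Harvey \cite{BH} with Nelson's bound of $2^{n^3/4}$ on the number of linear matroids \cite{Nel}. Theorems~\ref{thm:main} and~\ref{thm:exact} improve this to the optimal order $1/n$ and cover algebraic matroids as well. Two further precedents for the method should be mentioned. Golovnev, Regev and Weinstein \cite{GRW} use a counting argument to show that random graphs have large minrank. Dvir, Gopi, Gu and Wigderson \cite{DGGW} use random local constraints to build spanning structures of high rank, although these need not be matroids.

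Three questions remain open. Our lists are random, and we have no explicit construction. For lotteries and portfolios a factor of order $\sqrt{\log n}$ separates the two bounds. Finally, Lemma~\ref{lem:net} depends on having only $kn$ commuting parameters. It says nothing about multilinear matroids, matroids over skew fields or entropic matroids, and we do not know whether one of these classes always comes close to the substitutability index.

\end{document}
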